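\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\Ac}{{\mathcal A}}\newcommand{\Bc}{{\mathcal B}}\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Fc}{{\mathcal F}}\newcommand{\Hc}{{\mathcal H}}\newcommand{\Ic}{{\mathcal I}}
\newcommand{\Jc}{{\mathcal J}}\newcommand{\Lc}{{\mathcal L}}\newcommand{\Mc}{{\mathcal M}}
\newcommand{\Nc}{{\mathcal N}}\newcommand{\Rc}{{\mathcal R}}\newcommand{\Tc}{{\mathcal T}}
\newcommand{\Uc}{{\mathcal U}}\newcommand{\Vc}{{\mathcal V}}\newcommand{\Yc}{{\mathcal Y}}
\newcommand{\Dsf}{{\mathsf D}}\newcommand{\Ksf}{{\mathsf K}}\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Rsf}{{\mathsf R}}\newcommand{\Ssf}{{\mathsf S}}\newcommand{\Usf}{{\mathsf U}}
\newcommand{\qsf}{{\mathsf q}}\newcommand{\FF}{\mathbb F}\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}

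\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Secure Aggregation with Arbitrary Uncoded Groupwise Keys: The Optimal Rate of Each Round and the Undecidability of the Capacity Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies two-round information theoretic secure aggregation among $\Ksf$ users, at least $\Usf$ of whom survive, with zero error, zero leakage, and no colluding users. The users hold independent keys of unrestricted length, each shared by one group. Wan, Sun, Ji, Mi, and Caire found the capacity region when every group of $\Ssf$ users has a key. It is a rectangle, so the two rounds can be optimized together. We allow an arbitrary collection of groups. First, we determine when secure aggregation is feasible and find the optimal rate of each round taken separately: a fractional covering number for the first round, and $1/\Usf$ for the second. Second, when every group has $\Ksf-\Usf$ members and all users hold the same number of keys, we show that the region is a rectangle exactly when a Hall-type condition holds. Our main result is that no computable criterion exists in general. Every finite system of noncommutative polynomial equations with integer coefficients is encoded by a key pattern, for four dropouts and with groups of three or four users, whose capacity region is a rectangle if and only if the system has matrix solutions up to errors of arbitrarily small relative rank. Hence, over every finite field, it is undecidable whether a given rate pair belongs to the capacity region, and the region can depend on the characteristic of the field. The converse covers nonlinear schemes of every length. It uses the entropic polynomial Freiman--Ruzsa theorem to extract a linear code from any nearly optimal scheme for these patterns.
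\end{abstract}

\section{Introduction}
\subsection{Background on secure aggregation for federated learning}
In federated learning, a server repeatedly adds up model updates that users compute on private data. Secure aggregation~\cite{bonawitz} lets the server obtain this sum and nothing more. The users mask their updates with keys shared in advance. Some users may drop out, so the masks cannot simply be made to cancel. Instead the server announces whose masked updates it has received, and those users help it remove the masks in a second round, during which more of them may drop out.

\subsection{Information theoretic secure aggregation}
Zhao and Sun~\cite{zhaosun} gave an information theoretic formulation with $\Ksf$ users and at least $\Usf$ survivors. If the keys may be correlated in any way, the rates of the two rounds have capacity region $\{\Rsf_1\ge 1,\ \Rsf_2\ge 1/\Usf\}$; see also~\cite{lightsecagg}. Key agreement protocols provide something more restricted, namely independent keys that are each known to one group of users. Such \emph{uncoded groupwise keys} were studied by Wan \emph{et al.}~\cite{wan1}, with one key for every group of $\Ssf$ users. They showed that nothing is lost when $\Ssf>\Ksf-\Usf$. Wan, Sun, Ji, Mi, and Caire~\cite{wan2} then found the region for every $\Ssf$. Their converse bounds each round separately, and their interference alignment scheme meets both bounds at once. Keys for all groups of a given size have since been studied with colluding users~\cite{zhangcollusion} and in decentralized and hierarchical networks~\cite{lidecentral,luhier}.

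The alignment in~\cite{wan2} uses all $\binom{\Ksf}{\Ssf}$ keys. A system may well have keys for only some groups, and the groups may differ in size. This raises the general form of the problem: \emph{given the list of groups that share a key, what is the capacity region?} In particular, when can the two rounds still be optimized together? Without dropouts, arbitrary lists were treated in~\cite{summation}, where feasibility is characterized by a connectivity condition. Pairwise keys on a ring were studied, in a model without a server, in~\cite{ring}. We know of no earlier capacity result for arbitrary lists with dropouts.

Undecidability is known for other problems in information theory, including the solvability of network coding~\cite{ctli} and the recognition of entropic and almost multilinear matroids~\cite{ky} and of almost entropic polymatroids~\cite{yashfe}. Rai and Dey~\cite{raidey} encoded polynomial equations in the linear solvability of sum-networks. In those problems a reduction may choose the network or the dependencies freely. Here the network is a star, the function is a sum, and the decoding and security requirements are symmetric in the users. Only the list of groups can be chosen.

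\subsection{Main Contribution}
We keep the model of~\cite{wan2} (zero error, zero leakage, no collusion, unrestricted key lengths) and let the list of groups be arbitrary.
\begin{itemize}
\item For every list, we characterize feasibility and determine the smallest first-round rate $\Rsf_1^\star$ and the smallest second-round rate $\Rsf_2^\star$, each minimized separately.
\item If all groups have $\Ksf-\Usf$ members and all users hold the same number of keys, we give a necessary and sufficient condition for $(\Rsf_1^\star,\Rsf_2^\star)$ to lie in the capacity region.
\item In general this question is undecidable. This holds for $\Ksf-\Usf=4$, with groups of three or four users and $\Ksf-3$ keys per user. The answer can also depend on the characteristic of the input field. These are statements about the closure of the rates of all schemes, linear or not.
\end{itemize}

The main converse has two steps. Shannon inequalities show that, for our patterns, a nearly optimal first round must spread each input evenly over the keys of its owner. The entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao~\cite{pfr}, combined with an argument of Tao~\cite{tao}, then forces the second round to reveal nearly linear functions of the sum. The same theorem was applied to Reed--Muller codes in~\cite{abbe}, and entropic sumset inequalities were used in converses for linear computation in~\cite{sunfour}. Our encoding of equations follows the tradition of von Staudt and Mn\"ev~\cite{mnev}. We take from K\"uhne and Yashfe~\cite{ky} the ideas of using generic scalars to avoid accidental dependencies and of using Kharlampovich's group~\cite{kharlampovich} for an approximate problem.

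\subsection{Paper Organization}
Section~\ref{sec:system} describes the model. Section~\ref{sec:main} states the results and defines the key patterns used for the main theorem. Sections~\ref{sec:converse} and~\ref{sec:ach} contain the converse and achievability proofs, and Section~\ref{sec:conclusion} concludes. The algebraic and combinatorial constructions are in the Appendices.

\subsection{Notation Convention}
We write $[a:b]=\{a,\ldots,b\}$ and $[n]=[1:n]$. The field $\FF_\qsf$ has characteristic $p$, and $\FF$ is the algebraic closure of $\FF_p$. Entropies are in base $\qsf$. A property holds for a \emph{generic} choice if it holds on a nonempty Zariski open subset of an irreducible parameter space over $\FF$. Finitely many such properties can always be met together. Scalars are identified with scalar matrices.

When a size $d$ and an error level $\delta\ge0$ are given, $A\approx B$ means $\rank(A-B)=O(\delta d)$ for matrices and $\dim(A+B)-\dim(A\cap B)=O(\delta d)$ for subspaces. A subspace $A$ is \emph{nearly contained} in $B$ if $A\cap B\approx A$. Constants in $O(\cdot)$ may depend on $p$ and on the key pattern or system of equations, but on nothing else. Appendix~\ref{app:rank} lists the rules for $\approx$.

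\section{System Model}
\label{sec:system}
Fix $\Ksf$ and $\Usf\in[\Ksf-1]$, and let $\Dsf=\Ksf-\Usf$ be the number of dropouts to be tolerated. A \emph{key pattern} $\Hc$ is a collection of subsets of $[\Ksf]$, each of size at least two. The users in $\Vc\in\Hc$ share a key $Z_\Vc$, which takes values in a finite set chosen by the designer. We also refer to $\Vc$ itself as a key. User $k$ has an input $W_k$ that is uniform on $\FF_\qsf^\Lsf$. All inputs and keys are mutually independent. Define
\[
\Hc_k=\{\Vc\in\Hc:k\in\Vc\},\qquad
\Hc_k(\Ac)=\{\Vc\in\Hc_k:\Vc\cap\Ac\ne\emptyset\},
\]
and $Z(\Bc)=(Z_\Vc:\Vc\in\Bc)$ for $\Bc\subseteq\Hc$. Let $Z=Z(\Hc)$, let $W$ be the tuple of all inputs, and let $W_{-k}$ be this tuple without $W_k$.

{\it First round.} User $k$ sends a function $X_k$ of $(W_k,Z(\Hc_k))$. Let $X=(X_1,\ldots,X_\Ksf)$. The server hears from a set $\Uc_1$ of at least $\Usf$ users.

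{\it Second round.} The server announces $\Uc_1$. Each $k\in\Uc_1$ sends a function $Y_k^{\Uc_1}$ of $(W_k,Z(\Hc_k))$, and the server hears from a set $\Uc_2\subseteq\Uc_1$ of at least $\Usf$ users.

{\it Decoding.} With $\Sigma_{\Uc_1}=\sum_{k\in\Uc_1}W_k$, we require for all such $\Uc_1,\Uc_2$ that
\begin{align}
H\big(\Sigma_{\Uc_1}\,\big|\,(X_k:k\in\Uc_1),(Y_k^{\Uc_1}:k\in\Uc_2)\big)=0. \label{eq:dec}
\end{align}

{\it Security.} For all such $\Uc_1$ we require
\begin{align}
I\big(W;\,X,(Y_k^{\Uc_1}:k\in\Uc_1)\,\big|\,\Sigma_{\Uc_1}\big)=0. \label{eq:sec}
\end{align}

{\it Objective.} A pair $(\Rsf_1,\Rsf_2)$ is achievable if, for some $\Lsf$, there is a scheme satisfying \eqref{eq:dec} and \eqref{eq:sec} with all $H(X_k)\le\Rsf_1\Lsf$ and all $H(Y_k^{\Uc_1})\le\Rsf_2\Lsf$. The capacity region $\Rc^\star$ is the closure of the set of achievable pairs. The pattern is \emph{feasible} if $\Rc^\star\ne\emptyset$, and then $\Rsf_i^\star$ denotes the infimum of $\Rsf_i$ over $\Rc^\star$. We call $\Rc^\star$ a \emph{rectangle} if it contains $(\Rsf_1^\star,\Rsf_2^\star)$.

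Only the additive group of $\FF_\qsf^\Lsf$ enters these definitions, and a scheme may be repeated independently. So the achievable pairs depend on $\qsf$ only through $p$. In converse proofs we take $\qsf=p$. In achievability proofs we may choose coefficients in $\FF$, since finitely many of them lie in a finite field.

{\it Existing result.} For the complete pattern the region is known.
\begin{thm}[\cite{wan2}]
\label{thm:known}
If $\Hc$ consists of all $\Ssf$-subsets of $[\Ksf]$ with $\Ssf\ge2$, then $\Rc^\star$ is a rectangle, with
\[
\Rsf_1^\star=\frac{\binom{\Ksf-1}{\Ssf-1}}{\binom{\Ksf-1}{\Ssf-1}-\binom{\Ksf-1-\Usf}{\Ssf-1}},\qquad \Rsf_2^\star=\frac1\Usf .
\]
\end{thm}

\section{Main Results}
\label{sec:main}
\subsection{Statements}
The \emph{key graph} joins two users if they share a key. For each user $k$, define
\begin{align}
\tau_k=\min\Big\{\sum_{\Vc\in\Hc_k}x_\Vc:\ x\ge0,\ \sum_{\Vc\in\Hc_k(\Uc)}x_\Vc\ge1\ \text{ for all }\Uc\subseteq[\Ksf]\setminus\{k\},\ |\Uc|=\Usf\Big\}. \label{eq:LP}
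\end{align}

\begin{thm}
\label{thm:rates}
A key pattern is feasible if and only if every set of at least $\Usf$ users induces a connected subgraph of the key graph. In that case $\Rsf_1^\star=\max_k\tau_k$ and $\Rsf_2^\star=1/\Usf$.
\end{thm}

\begin{thm}
\label{thm:hall}
Suppose that every key is shared by exactly $\Dsf$ users and that every user holds exactly $f\ge2$ keys. Then $\Rc^\star=\{\Rsf_1\ge\frac{f}{f-1},\ \Rsf_2\ge\frac1\Usf\}$ if
\begin{align}
\Usf\,|\Hc_k(\Ac)|\ge(f-1)\,|\Ac|\quad\text{for all $k$ and all }\Ac\subseteq[\Ksf]\setminus\{k\}\text{ with }|\Ac|\le\Usf. \label{eq:hall}
\end{align}
If \eqref{eq:hall} fails, then $\Rc^\star$ is empty or is not a rectangle.
\end{thm}

Let $\Fc$ be a finite set of polynomials with integer coefficients in noncommuting variables. A \emph{$\delta$-solution} of $\Fc$ assigns $d\times d$ matrices over $\FF$ to the variables, for some $d\ge1$, so that every polynomial in $\Fc$ takes a value of rank at most $\delta d$. Our main result is the following.

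\begin{thm}
\label{thm:main}
There is an algorithm that maps each such $\Fc$ to a number $\Ksf$ and a key pattern with the following properties for $\Usf=\Ksf-4$. Every key is shared by three or four users, and every user holds $\Ksf-3$ keys. For every $\qsf$, the pattern is feasible with
\[
\Rsf_1^\star=\frac{\Ksf-3}{\Ksf-4},\qquad\Rsf_2^\star=\frac1{\Ksf-4},
\]
and
\begin{enumerate}
\item[(i)] $\Rc^\star$ is a rectangle if and only if $\Fc$ has a $\delta$-solution in characteristic $p$ for every $\delta>0$;
\item[(ii)] a single scheme achieves $(\Rsf_1^\star,\Rsf_2^\star)$ if and only if $\Fc$ has a $0$-solution in characteristic $p$.
\end{enumerate}
\end{thm}

\begin{cor}
\label{cor:main}
Consider feasible patterns with $\Usf=\Ksf-4$, keys shared by three or four users, and $\Ksf-3$ keys per user.
\begin{enumerate}
\item[(a)] For each fixed $\qsf$, no algorithm decides from the pattern whether $\big(\frac{\Ksf-3}{\Ksf-4},\frac1{\Ksf-4}\big)\in\Rc^\star$.
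\item[(b)] For each finite or cofinite set of primes, there is a pattern whose region is a rectangle exactly when $p$ belongs to that set.
\item[(c)] For each $\qsf$, there is a pattern whose region is a rectangle with a corner that no single scheme achieves.
\end{enumerate}
\end{cor}

We make four comments on these results.
\begin{itemize}
\item For the complete pattern, symmetry gives a constant optimal solution of \eqref{eq:LP}, and Theorem~\ref{thm:rates} returns the two values in Theorem~\ref{thm:known}. In general, our scheme for the optimal rate of one round has a large rate in the other.
\item For the complete pattern with $\Ssf=\Dsf$, the number $|\Hc_k(\Ac)|$ is a concave function of $|\Ac|$ that equals $f-1$ at $|\Ac|=\Usf$. So \eqref{eq:hall} holds, and Theorem~\ref{thm:hall} contains this case of Theorem~\ref{thm:known}.
\item Take four dropouts, and let all users hold the same number of keys. If every key has four members, Theorem~\ref{thm:hall} decides whether the region is a rectangle. If keys with three members are also allowed, the question is undecidable.
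\item By Corollary~\ref{cor:main}(a), one cannot compute from the pattern a finite system of polynomial inequalities with rational coefficients that describes $\Rc^\star$, even with auxiliary variables. We do not claim that $\Rc^\star$ is impossible to approximate.
\end{itemize}

\subsection{The key patterns for Theorem~\ref{thm:main}}
\label{sub:patterns}
Call a pattern \emph{flat of degree} $f\ge2$ if every user holds $f$ keys, every key has at most $\Dsf$ members, and no set of $\Dsf$ users contains two keys with a common member. The patterns in Theorem~\ref{thm:hall} are flat. In a flat pattern, each set $\Hc_k(\Uc)$ in \eqref{eq:LP} omits at most one key of $\Hc_k$, and each key of $\Hc_k$ is omitted for some $\Uc$. Averaging these $f$ constraints gives $\tau_k=f/(f-1)$. For $\epsilon\ge0$, an \emph{$\epsilon$-scheme} for a flat pattern is a scheme achieving $\big(\frac f{f-1}+\epsilon,\frac1\Usf+\epsilon\big)$.

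A \emph{triple system} is a finite set of at least four indices together with a list of $3$-subsets, any two of which share at most one index. A \emph{$\delta$-realization} assigns a $d\times3d$ matrix $\mathbf G_j$ over $\FF$ to each index $j$, for some $d\ge 1$, so that the stack of three of these matrices
\begin{itemize}
\item has rank at most $2d+\delta d$ if the three indices form a listed triple, and
\item is invertible otherwise.
\end{itemize}
Each pair lies in an unlisted triple, so the stack of any two of the matrices has rank $2d$. The next two lemmas are proved in Appendices~\ref{app:equations} and~\ref{app:design}.

\begin{lem}
\label{lem:equations}
From $\Fc$ one can compute a triple system such that, for all $p$ and all $\delta\ge0$, a $\delta$-solution of $\Fc$ yields an $O(\delta)$-realization, and a $\delta$-realization yields an $O(\delta)$-solution of $\Fc$.
\end{lem}

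\begin{lem}
\label{lem:design}
From a triple system one can compute a flat pattern of degree $\Ksf-3$ for $\Dsf=4$, with keys of sizes three and four, whose users include the given indices and which has the following properties.
\begin{enumerate}
\item[(P1)] The keys of size three are the listed triples and some auxiliary triples. An auxiliary triple contains none of the given indices, and two of its members lie in no other key of size three.
\item[(P2)] For each $k$, the keys in $\Hc_k$ can be ordered so that each contains a user who is in no earlier one.
\item[(P3)] Any two users share a key, and each user shares exactly one key with some other user.
\end{enumerate}
\end{lem}

The pattern for Theorem~\ref{thm:main} is built as follows. Take the triple system of Lemma~\ref{lem:equations}, add one index that lies in no triple, and call the resulting index set $\Jc$. For each pair in $\Jc$ that lies in no listed triple, add a new index and list the triple that it forms with this pair. Then apply Lemma~\ref{lem:design}.

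Feasibility and the values of $\Rsf_1^\star$ and $\Rsf_2^\star$ follow from (P3), flatness, and Theorem~\ref{thm:rates}. By Lemma~\ref{lem:equations}, parts (i) and (ii) follow from two claims.
\begin{itemize}
\item For rational $\epsilon\ge0$, an $\epsilon$-scheme yields an $O(\epsilon)$-realization on $\Jc$ (Section~\ref{sub:mainconverse}).
\item For small $\delta\ge0$, a $\delta$-realization of the system of Lemma~\ref{lem:equations} yields an $O(\delta)$-scheme (Section~\ref{sub:mainach}).
\end{itemize}

\subsection{Proof of Corollary~\ref{cor:main}}
There is a finitely presented solvable group $G$ with undecidable word problem~\cite{kharlampovich}. Solvable groups are sofic (see~\cite[Section~2.7]{ky}). We use this in the following form. For every word $w\ne1$ in $G$ and every $\delta>0$, the generators can be mapped to permutations of some set $[d]$ so that each relator moves at most $\delta d$ points and $w$ moves at least $2d/3$ points.

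Given a word $w$, let $\Fc_w$ have variables for the generators and their inverses, the equations saying that they are inverses, the defining relations of $G$, and the equation
\[
a_1(w-1)b_1+a_2(w-1)b_2+a_3(w-1)b_3=1
\]
in six new variables. Suppose $w=1$ in $G$. Then $1$ lies in the two-sided ideal generated by $\Fc_w$, so a $\delta$-solution gives $d=O(\delta d)$. This is impossible for small $\delta$.

Suppose $w\ne1$, and take the matrices of the permutations above. If a permutation matrix $P$ moves $n$ points, then $n/2\le\rank(P-1)\le n$ over any field. So the relations hold up to rank $\delta d$, and $\rank(w-1)\ge\lceil d/3\rceil$. The identity is a sum of three matrices of rank at most $\lceil d/3\rceil$, and each of them has the form $a(w-1)b$. Thus $\Fc_w$ has a $\delta$-solution for every $\delta>0$. Theorem~\ref{thm:main}(i) now gives (a).

For (b), use the equation $N=0$ or the equation $Ny=1$, where $N$ is a suitable product of primes.

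For (c), note that the words equal to $1$ can be enumerated, and so can the words $w$ for which $\Fc_w$ has a $0$-solution. These two sets are disjoint. They cannot cover all words, because the word problem is undecidable. Apply Theorem~\ref{thm:main} to $\Fc_w$ for a word in neither set.

\section{Converse Proofs}
\label{sec:converse}
Throughout this section, $\Sigma=\Sigma_{[\Ksf]}$ and $Y_j=Y_j^{[\Ksf]}$.

\subsection{Converse for Theorem~\ref{thm:rates}}
Suppose a set $\Uc_1$ of at least $\Usf$ users splits into two nonempty parts with no key meeting both. The inputs and messages of one part are independent of those of the other. By \eqref{eq:dec} with $\Uc_2=\Uc_1$, the messages of each part then determine the sum of its inputs. This contradicts \eqref{eq:sec}, so the connectivity condition is necessary.

We record two facts about every scheme. By \eqref{eq:sec} with $\Uc_1=[\Ksf]\setminus\{k\}$, the law of $X$ given $W=w$ does not depend on $w_k$. This holds for every $k$, so
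\begin{align}
I(W;X)=0. \label{eq:indep}
\end{align}
Next, let $|\Uc|=\Usf$ and $k\notin\Uc$. By \eqref{eq:dec} with $\Uc_1=\Uc\cup\{k\}$ and $\Uc_2=\Uc$, the input $W_k$ is determined by $X_k$ and the inputs and keys of the users in $\Uc$. Discarding those inputs and the keys outside $\Hc_k$, which are independent of $(W_k,Z(\Hc_k))$, we obtain as in~\cite{wan2}
\begin{align}
H\big(W_k\,|\,X_k,Z(\Hc_k(\Uc))\big)=0. \label{eq:recover}
\end{align}

By \eqref{eq:indep} and \eqref{eq:dec}, $\Lsf=H(\Sigma|X)\le\sum_{j\in[\Usf]}H(Y_j)$. This is the bound $\Rsf_2\ge1/\Usf$ of~\cite{zhaosun}. The bound $\Rsf_1\ge\tau_k$ is the case of constant $C$ in the next lemma, which extends the chain rule argument of~\cite{wan2}.

\begin{lem}
\label{lem:chain}
Let $C$ be a function of $(W_{-k},Z)$ with $I(W_k;X_k,C)=0$, and let $\theta=\sum_{\Vc\in\Hc}H(Z_\Vc|C)-H(Z|C)$. Order $\Hc_k$ arbitrarily, let $Z_{<\Vc}$ denote the keys of $\Hc_k$ that precede $\Vc$, and put $y_\Vc=I(X_k;Z_\Vc\,|\,W_k,C,Z_{<\Vc})$. Then
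\[
\sum_{\Vc\in\Hc_k(\Uc)}y_\Vc\ge\Lsf-\theta\quad\text{for all $\Uc$ in \eqref{eq:LP}},
\qquad
H(X_k|C)\ge\sum_{\Vc\in\Hc_k}y_\Vc\ge\tau_k(\Lsf-\theta).
\]
\end{lem}
\begin{proof}
Since $W_k$ is independent of $(C,Z)$, we have
\[
y_\Vc=H(Z_\Vc|C)-I(Z_\Vc;Z_{<\Vc}|C)-H(Z_\Vc|X_k,W_k,C,Z_{<\Vc}).
\]
The middle terms add up to at most $\theta$. So for $\Bc=\Hc_k(\Uc)$,
\[
\sum_{\Vc\in\Bc}y_\Vc\ge H(Z(\Bc)|C)-\theta-H(Z(\Bc)|X_k,W_k,C)
\ge I(W_k;Z(\Bc)|X_k,C)-\theta=\Lsf-\theta,
\]
where the last step uses \eqref{eq:recover}. The second assertion follows from the chain rule and \eqref{eq:LP}.
\end{proof}

\subsection{The first round on flat patterns, and the converse for Theorem~\ref{thm:hall}}
Fix an $\epsilon$-scheme for a flat pattern of degree $f$, and put $\ell=\Lsf/(f-1)$. Write $a\lesssim b$ for $a\le b+O(\epsilon\Lsf)$, and $a\simeq b$ if also $b\lesssim a$. The next lemma says that each key of user $k$ reveals about $\ell$ symbols of $W_k$, and that the other users' messages, inputs, and keys add almost nothing.

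\begin{lem}
\label{lem:rigid}
Let $\Bc\subseteq\Hc$ and $b=|\Bc\cap\Hc_k|$. Then
\begin{align}
H(W_k\,|\,X,W_{-k},Z(\Bc))&\gtrsim\Lsf-b\ell, \label{eq:lower}\\
H(W_k\,|\,X_k,Z(\Bc))&\lesssim\Lsf-b\ell\qquad\text{if }b\le f-1. \label{eq:upper}
\end{align}
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:chain} with constant $C$. The sum of all $y_\Vc$ lies between $f\ell$ and $f\ell+\epsilon\Lsf$, and the sum of any $f-1$ of them is at least $(f-1)\ell$. Hence $y_\Vc\simeq\ell$ for every key and every order. Placing $\Bc\cap\Hc_k$ first gives
\begin{align}
H(X_k\,|\,W_k,Z(\Bc))\simeq|\Hc_k\setminus\Bc|\,\ell\qquad\text{for all $k$ and $\Bc$.} \label{eq:modular}
\end{align}
For \eqref{eq:upper} we may assume $\Bc\subseteq\Bc'\subseteq\Hc_k$ with $|\Bc'|=f-1$. By \eqref{eq:recover} and \eqref{eq:modular},
\[
H(W_k|X_k,Z(\Bc))=I(W_k;Z(\Bc')|X_k,Z(\Bc))\le I(X_k;Z(\Bc')|W_k,Z(\Bc))\simeq(f-1-b)\ell .
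\]

Next we show by induction on $m$ that $X_{[m]}=(X_1,\ldots,X_m)$ satisfies
\begin{align}
H(X_{[m]})\simeq mf\ell. \label{eq:Xindep}
\end{align}
The case $m=0$ is trivial. Assume \eqref{eq:Xindep} for some $m<\Ksf$, and let $C=(W_1,\ldots,W_m,X_{[m]})$. By \eqref{eq:indep}, $I(Z;C)=H(X_{[m]})\simeq mf\ell$. By \eqref{eq:indep} and \eqref{eq:modular},
\[
I(Z_\Vc;C)\ge H(X_{[m]})-\sum_{j\le m}H(X_j|W_j,Z_\Vc)\simeq|\Vc\cap[m]|\,\ell .
\]
The right-hand sides add up to $mf\ell$ over $\Vc\in\Hc$. As the keys are independent, $\theta=I(Z;C)-\sum_\Vc I(Z_\Vc;C)\lesssim0$. By \eqref{eq:indep}, Lemma~\ref{lem:chain} applies to user $m+1$ and gives $H(X_{m+1}|X_{[m]})\ge H(X_{m+1}|C)\gtrsim f\ell$. Since $H(X_{m+1})\lesssim f\ell$, the induction is complete.

Finally, let $n=\sum_j|\Hc_j\setminus\Bc|$. By independence of the keys, \eqref{eq:indep}, \eqref{eq:modular}, and \eqref{eq:Xindep},
\begin{align*}
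H(X|W,Z(\Bc))&\ge I(X;Z(\Hc\setminus\Bc)|W)\ge H(X)-\sum_jH(X_j|W_j,Z(\Hc\setminus\Bc))\simeq n\ell,\\
H(X|W_{-k},Z(\Bc))&\le H(X_k)+\sum_{j\ne k}H(X_j|W_j,Z(\Bc))\lesssim(n+b)\ell .
\end{align*}
Subtracting gives $I(W_k;X|W_{-k},Z(\Bc))\lesssim b\ell$, which is \eqref{eq:lower}.
\end{proof}

To prove the converse for Theorem~\ref{thm:hall}, let $k$ and $\Ac$ be as in \eqref{eq:hall}, and let $\Bc$ consist of all keys meeting $\Ac$. Then $(W_{-k},Z(\Bc))$ determines $Y_j$ for all $j\in\Ac$. By \eqref{eq:lower} and \eqref{eq:dec},
\[
\Lsf-|\Hc_k(\Ac)|\,\ell\lesssim H(\Sigma|X,W_{-k},Z(\Bc))\le H(\Sigma\,|\,X,(Y_j:j\in\Ac))\lesssim(\Usf-|\Ac|)\Lsf/\Usf .
\]
If $\Rc^\star$ is a rectangle, we can divide by $\Lsf$ and let $\epsilon\to0$. This yields \eqref{eq:hall}.

\subsection{Linear structure in the second round}
For random variables $A,B$ in $\FF_p^\Lsf$, the \emph{Ruzsa distance} is
\[
\Delta[A;B]=H(A'-B')-\tfrac12H(A)-\tfrac12H(B),
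\]
where $A',B'$ are independent copies of $A,B$. It depends only on the two laws, is symmetric and nonnegative, and satisfies the triangle inequality~\cite{tao,pfr}. Let $\xi_\Nc$ be uniform on a subspace $\Nc$.

\begin{thm}[{\cite[Theorem~1.3]{pfr}}]
\label{thm:pfr}
There is a constant $c_p$, depending only on $p$, such that for every $\Lsf$ and every random variable $A$ in $\FF_p^\Lsf$ there is a subspace $\Nc$ with $\Delta[A;\xi_\Nc]\le c_p\,\Delta[A;A]$.
\end{thm}

We have $\Delta[A;\xi_\Nc]=H(A\bmod\Nc)+\frac12(\dim\Nc-H(A))$ and $H(A)\le H(A\bmod\Nc)+\dim\Nc$. Therefore
\begin{align}
H(A\bmod\Nc)\le2\Delta[A;\xi_\Nc],\qquad|\dim\Nc-H(A)|\le2\Delta[A;\xi_\Nc]. \label{eq:coset}
\end{align}
We also use the Kaimanovich--Vershik inequality~\cite{kv,tao}: for independent $A,B_1,B_2,B_3$,
\begin{align}
H(A+B_1+B_2+B_3)-H(A)\le\sum_{i=1}^3\big(H(A+B_i)-H(A)\big). \label{eq:KV}
\end{align}
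For subspaces $\Nc_1,\ldots,\Nc_\Ksf$ and a set of users $\Ic$, put $\Nc[\Ic]=\bigcap_{j\notin\Ic}\Nc_j$.

\begin{lem}
\label{lem:linear}
Suppose a pattern from Lemma~\ref{lem:design} has an $\epsilon$-scheme, where $\epsilon\ge0$ is rational. Then there are $d\ge1$ and subspaces $\Nc_1,\ldots,\Nc_\Ksf$ of $\FF_p^{\Usf d}$ such that
\begin{enumerate}
\item[(L1)] $\codim\Nc_j\le d+O(\epsilon d)$ for every $j$;
\item[(L2)] $\dim\Nc[\Ic]=O(\epsilon d)$ whenever $|\Ic|=4$;
\item[(L3)] if $\Tc_1,\Tc_2,\Tc_3$ are distinct keys of size three with a common member, then
\[
\dim\big(\Nc[\Tc_1\cup\Tc_2]+\Nc[\Tc_1\cup\Tc_3]+\Nc[\Tc_2\cup\Tc_3]\big)\le2d+O(\epsilon d).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Here $f=\Usf+1$, so $\ell=\Lsf/\Usf$. Put $h=\Lsf-\ell$. We first construct random subspaces of $\FF_p^\Lsf$ that have these properties on average, with $\ell$ in place of $d$.

{\it Step 1: four estimates.} Fix $j$. By (P3), some user $k$ shares exactly one key $\Vc$ with $j$. Put $A=(\Sigma,Y_j)$ and $B=(W_k,Z_\Vc)$. We claim that
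\begin{subequations}
\begin{align}
&H(\Sigma|X,Y_j)\simeq h\quad\text{and}\quad H(Y_j|X,\Sigma)\simeq0, \label{eq:a}\\
&H(W_k|X,Z_\Vc)\simeq h, \label{eq:b}\\
&I(A;B|X)\simeq0, \label{eq:c}\\
&H(\Sigma-W_k|X,Y_j,Z_\Vc)\lesssim h. \label{eq:d}
\end{align}
\end{subequations}
Any $\Usf-1$ further second-round messages complete the decoding, so $H(\Sigma|X,Y_j)\lesssim h$. Together with $H(\Sigma|X)=\Lsf$ and $H(Y_j)\lesssim\ell$, this gives \eqref{eq:a}. Lemma~\ref{lem:rigid} gives \eqref{eq:b}. For a user $m\notin\Vc$, \eqref{eq:lower} gives $H(\Sigma|X,B)\ge H(W_m|X,W_{-m},Z_\Vc)\gtrsim\Lsf$. This and \eqref{eq:a} give \eqref{eq:c}. The left side of \eqref{eq:d} equals
\[
H(\Sigma,W_k|X,Y_j,Z_\Vc)-H(W_k|X,Y_j,Z_\Vc,\Sigma-W_k).
\]
The first term is $\lesssim2h$ by \eqref{eq:a} and \eqref{eq:b}. The second is at least $H(W_k|X,W_{-k},Z(\Hc_j))$, which is $\gtrsim h$ by \eqref{eq:lower}. This proves \eqref{eq:d}.

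{\it Step 2: a subspace for user $j$.} The variables $A$ and $B$ are only nearly independent given $X$. We handle this with a conditional form of Tao's entropic Balog--Szemer\'edi--Gowers argument~\cite{tao}. Let $A'=(\Sigma',Y')$ and $A''=(\Sigma'',Y'')$ be conditionally independent copies of $A$ given $(X,B)$, and put $Q=(X,Y',Y'',Z_\Vc)$. Each of the pairs $(\Sigma',\Sigma'')$ and $(\Sigma'-W_k,\Sigma''-W_k)$ determines $\Sigma'-\Sigma''$. By submodularity, \eqref{eq:a}, and \eqref{eq:d},
\[
H(\Sigma'-\Sigma''|Q)+H(\Sigma',\Sigma'',W_k|Q)\le H(\Sigma',\Sigma''|Q)+H(\Sigma'-W_k,\Sigma''-W_k|Q)\lesssim4h .
\]
Also $H(A',A'',B|X)=2H(A|X)+H(B|X)-2I(A;B|X)$. Subtracting $H(Y',Y'',Z_\Vc|X)\le2H(Y_j|X)+H(Z_\Vc|X)$ and using \eqref{eq:a}--\eqref{eq:c}, we get $H(\Sigma',\Sigma'',W_k|Q)\gtrsim3h$. Hence
\begin{align}
H(\Sigma'-\Sigma''\,|\,X,B,Y',Y'')\lesssim h\simeq H(\Sigma\,|\,X,B,Y_j), \label{eq:doubling}
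\end{align}
where the last relation follows from \eqref{eq:a} and \eqref{eq:c}.

Let $\mu_{t,y}$ be the law of $\Sigma$ given $(X,B)=t$ and $Y_j=y$. Let $\delta_t$ be the conditional mean of $\Delta[\mu_{t,Y'};\mu_{t,Y''}]$ given $t$. By \eqref{eq:doubling}, the mean of $\delta_t$ over $t$ is $O(\epsilon\Lsf)$. For each $t$, choose $y_t$ such that $\Delta[\mu_{t,Y_j};\mu_{t,y_t}]$ has conditional mean at most $\delta_t$. The triangle inequality gives $\Delta[\mu_{t,y_t};\mu_{t,y_t}]\le2\delta_t$. By Theorem~\ref{thm:pfr} and the triangle inequality, there is a subspace $\Nc_j(t)$ such that $\Delta[\mu_{t,Y_j};\xi_{\Nc_j(t)}]$ has conditional mean at most $(1+2c_p)\delta_t$. By \eqref{eq:coset},
\begin{align}
H\big(\Sigma\bmod\Nc_j(X,B)\,\big|\,X,B,Y_j\big)\simeq0,\qquad\EE\dim\Nc_j(X,B)\simeq h. \label{eq:single}
\end{align}

{\it Step 3: all users together.} Conditioning on $B$ would reveal an input, so we replace it by a copy. For each $j$, draw $B_j$ from the conditional law of the corresponding $B$ given $(X,\Sigma,Y_j)$. Do this independently for different $j$ given $(W,Z)$. Then $(X,A,B_j)$ has the law of $(X,A,B)$, and $I(B_j;W,Z|X)=I(B;A|X)\simeq0$. Put $\Theta=(X,B_1,\ldots,B_\Ksf)$. By conditional independence, $I(\Theta;W,Z|X)\le\sum_jI(B_j;W,Z|X)\simeq0$. Thus
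\begin{align}
H(F|\Theta,F')\simeq H(F|X,F')\quad\text{for all functions $F,F'$ of $(W,Z)$.} \label{eq:harmless}
\end{align}
The subspaces $\Nc_j=\Nc_j(X,B_j)$ are functions of $\Theta$, and \eqref{eq:single} gives
\begin{align}
H(\Sigma\bmod\Nc_j\,|\,\Theta,Y_j)\simeq0,\qquad\EE\codim\Nc_j\simeq\ell. \label{eq:EL1}
\end{align}

By \eqref{eq:harmless}, $H(\Sigma|\Theta)\simeq\Lsf$. Hence $H(\Sigma\bmod\Nc_j|\Theta)\gtrsim\Lsf-h=\ell\gtrsim H(Y_j|\Theta)$. With \eqref{eq:EL1} this gives $H(Y_j|\Theta,\Sigma\bmod\Nc_j)\simeq0$. If $|\Ic|=4$, then $X$ and the messages $Y_j$ with $j\notin\Ic$ determine $\Sigma$. So $\Lsf\lesssim H(\Sigma\bmod\Nc[\Ic]\,|\,\Theta)\le\Lsf-\EE\dim\Nc[\Ic]$, that is,
\begin{align}
\EE\dim\Nc[\Ic]\simeq0. \label{eq:EL2}
\end{align}

{\it Step 4: three keys at one user.} Let $\Tc_1,\Tc_2,\Tc_3\ni k$ be as in (L3), and put $\Mc_{ab}=\Nc[\Tc_a\cup\Tc_b]$. Flatness gives $|\Tc_a\cup\Tc_b|=5$, so $\EE\dim\Mc_{ab}\lesssim\ell$ by \eqref{eq:EL1} and \eqref{eq:EL2}. Let
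\[
C=\big(\Theta,W_{-k},Z(\Hc\setminus\{\Tc_1,\Tc_2,\Tc_3\})\big).
\]
By \eqref{eq:upper}, $H(\Sigma|C)\lesssim2\ell$. Let $\{a,b,c\}=\{1,2,3\}$. By \eqref{eq:lower} and \eqref{eq:harmless}, $H(\Sigma|C,Z_{\Tc_c})\gtrsim\ell$. The pair $(C,Z_{\Tc_c})$ determines $Y_j$ for every $j\notin\Tc_a\cup\Tc_b$, so $H(\Sigma\bmod\Mc_{ab}|C,Z_{\Tc_c})\simeq0$ by \eqref{eq:EL1}. Consequently
\[
H(\Sigma\,|\,C,\Sigma\bmod\Mc_{ab})\ge H(\Sigma\,|\,C,Z_{\Tc_c},\Sigma\bmod\Mc_{ab})\gtrsim\ell\gtrsim\EE\dim\Mc_{ab}.
\]
Given all the preceding variables, draw $\xi_{12},\xi_{13},\xi_{23}$ independently, with $\xi_{ab}$ uniform on $\Mc_{ab}$. The last display gives
\[
H(\Sigma+\xi_{ab}|C)=H(\Sigma\bmod\Mc_{ab}|C)+\EE\dim\Mc_{ab}\lesssim H(\Sigma|C).
\]
Applying \eqref{eq:KV} for each value of $C$, we obtain
\begin{align}
\EE\dim(\Mc_{12}+\Mc_{13}+\Mc_{23})\le H(\Sigma+\xi_{12}+\xi_{13}+\xi_{23}|C)\lesssim H(\Sigma|C)\lesssim2\ell. \label{eq:EL3}
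\end{align}

{\it Step 5: removing the randomness.} Take the implied constants to be integers. The upper bounds on expected codimensions and dimensions in \eqref{eq:EL1}--\eqref{eq:EL3} are then finitely many linear inequalities, with rational coefficients, in the probabilities of the values of $\Theta$. So they also hold for some rational probability vector. Take the direct sum of the corresponding subspace arrangements, with multiplicities proportional to these probabilities and divisible by $\Usf$. This proves (L1)--(L3).
\end{proof}

\subsection{Converse for Theorem~\ref{thm:main}}
\label{sub:mainconverse}
Suppose the pattern of Section~\ref{sub:patterns} has an $\epsilon$-scheme. Apply Lemma~\ref{lem:linear}, extend scalars to $\FF$, and use $\approx$ with error level $\epsilon$.

{\it A linear code.} By (L1) there are $d\times\Usf d$ matrices $\mathbf E_j$ with $\ker\mathbf E_j\approx\Nc_j$. By (L2) and Lemma~\ref{lem:perturb} in Appendix~\ref{app:rank}, we may assume that the stack of any $\Usf$ of them is invertible. The code $\Cc=\{(\mathbf E_jw)_{j\in[\Ksf]}:w\in\FF^{\Usf d}\}$ then has codimension $4d$ in $(\FF^d)^\Ksf$ and has no nonzero word supported on four users. Writing the blocks as rows, we have
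\[
\Cc=\Big\{c:\sum_jc_j\mathbf P_j=0\Big\}
\]
for some $d\times4d$ matrices $\mathbf P_j$, any four of which form an invertible stack. Let $\langle\Ic\rangle$ denote the span of the rows of the $\mathbf P_j$ with $j\in\Ic$.

Let $\Tc_1,\Tc_2,\Tc_3\ni k$ be as in (L3). The codewords supported on $\Tc_a\cup\Tc_b$ form a space of dimension $d$. Consider the tuples $(c^{12},c^{13},c^{23})$ of codewords with sum zero, where $c^{ab}$ is supported on $\Tc_a\cup\Tc_b$. By (L3), they form a space of dimension at least $d-O(\epsilon d)$. Map such a tuple to
\[
v=\sum_{j\in\Tc_1\setminus\{k\}}c^{12}_j\mathbf P_j=-\sum_{j\in\Tc_1\setminus\{k\}}c^{13}_j\mathbf P_j .
\]
Since $c^{12}$ and $c^{13}$ are codewords, $v\in\langle\Tc_2\rangle\cap\langle\Tc_3\rangle$. If $v=0$, then these two codewords are supported on $\Tc_2$ and $\Tc_3$ respectively, so they vanish. Thus the map is injective. Its image lies in $\langle\Tc_1\setminus\{k\}\rangle$, which meets $\langle k\rangle$ trivially. Hence
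\begin{align}
\dim\big(\langle\Tc_1\rangle\cap\langle\Tc_2\rangle\cap\langle\Tc_3\rangle\big)\ge2d-O(\epsilon d). \label{eq:pencil}
\end{align}

{\it Passing to dimension $3d$.} Each pair $\{i,j\}\subseteq\Jc$ lies in exactly one key $\Tc(i,j)$ of size three, and each $k\in\Jc$ lies in at least two such keys. For each $k\in\Jc$, choose two of them, $\Tc_1$ and $\Tc_2$, and put $\Lc_k=\langle\Tc_1\rangle\cap\langle\Tc_2\rangle$. This space has dimension $2d$ and contains $\langle k\rangle$. For $j\ne k$ we have $\Lc_k\cap\langle j\rangle=0$, since $\Tc_1$ or $\Tc_2$ misses $j$. By \eqref{eq:pencil}, $\Lc_k$ is nearly contained in $\langle\Tc\rangle$ for every key $\Tc\ni k$ of size three. It follows that for distinct $i,j\in\Jc$,
\begin{align}
\Lc_i+\Lc_j\approx\langle\Tc(i,j)\rangle,\qquad d-O(\epsilon d)\le\dim(\Lc_i\cap\Lc_j)\le d. \label{eq:meet}
\end{align}

Let $i_0$ be the extra index that was added to form $\Jc$, and let $j_0\in\Jc\setminus\{i_0\}$. The third member of $\Tc_0=\Tc(i_0,j_0)$ lies outside $\Jc$. Put $\Omega=\Lc_{i_0}\cap\Lc_{j_0}$. For any other $k\in\Jc$ we have $\Lc_k+\langle\Tc_0\rangle=\FF^{4d}$, so $\Lc_k\cap\langle\Tc_0\rangle$ has dimension $d$. It nearly contains both $\Lc_k\cap\Lc_{i_0}$ and $\Lc_k\cap\Lc_{j_0}$. By \eqref{eq:meet} these three spaces are $\approx$ one another. So $\dim(\Omega\cap\Lc_k)\ge d-O(\epsilon d)$, and $\Omega$ is nearly contained in $\Lc_k$.

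For every $k\in\Jc$ we also have $\Omega\cap\langle k\rangle=0$, because $k$ differs from at least one of $i_0,j_0$. Therefore $\Omega+\langle k\rangle\approx\Lc_k$. By \eqref{eq:meet}, for distinct $i,j,k\in\Jc$,
\[
\Omega+\langle\{i,j,k\}\rangle\approx\langle\Tc(i,j)\rangle+\langle k\rangle .
\]
The right side has dimension $3d$ if $\{i,j,k\}$ is listed, and $4d$ otherwise. Enlarge $\Omega$ to dimension exactly $d$, and let $\mathbf G_j$ be the image of $\mathbf P_j$ in $\FF^{4d}/\Omega\cong\FF^{3d}$. Listed triples then have rank at most $2d+O(\epsilon d)$, and the others have rank at least $3d-O(\epsilon d)$. Lemma~\ref{lem:perturb} turns $(\mathbf G_j)_{j\in\Jc}$ into an $O(\epsilon)$-realization, as required.

\section{Achievability Proofs}
\label{sec:ach}
We begin with an example of the scheme used for Theorems~\ref{thm:hall} and~\ref{thm:main}.

\begin{example}[$(\Ksf,\Usf)=(7,3)$]
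\rm
Label the users by $\mathbb Z_7$, and let every four cyclically consecutive users share a key. Each user holds four keys, so $\Rsf_1^\star=4/3$. Give the users distinct points $\alpha_j\in\FF$. For a key $\Vc$, let $\phi_\Vc$ be the monic cubic that vanishes at the points of the three users outside $\Vc$. Order the keys of user $k$ as
\[
[k-1:k+2],\quad[k-2:k+1],\quad[k:k+3],\quad[k-3:k].
\]
Each contains a user missing from the earlier ones. So the four cubics are a basis of the polynomials of degree at most three.

Let $\Lsf=3$ and regard $W_k$ as a polynomial of degree at most two. User $k$ expands $W_k=\sum_{\Vc\in\Hc_k}c_{k,\Vc}\phi_\Vc$ and sends the four symbols $c_{k,\Vc}+Z_{\Vc,k}$, where $Z_\Vc=(Z_{\Vc,k}:k\in\Vc)$ consists of independent uniform symbols. The server can then form $\Sigma_{\Uc_1}+\psi$, where $\psi=\sum_{k\in\Uc_1}\sum_{\Vc\in\Hc_k}Z_{\Vc,k}\phi_\Vc$. In the second round user $j$ sends $\psi(\alpha_j)$, which involves only its own keys. Any three of these symbols give three values of $\Sigma_{\Uc_1}$, which determine it. The rates are $(4/3,1/3)$.
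\hfill$\square$
\end{example}

In all schemes of this section, the messages appearing in \eqref{eq:sec} split into two parts. The first part is uniform and independent of $W$. The second is a function of the first part and $\Sigma_{\Uc_1}$. This implies \eqref{eq:sec}.

\subsection{Achievability for Theorem~\ref{thm:rates}}
Any connected set of users can form a \emph{zero-sum mask}, that is, one vector per user, jointly uniform subject to having sum zero. Take a spanning tree and assign a fresh piece of a shared key to each edge. One endpoint adds it and the other subtracts it.

{\it Optimal first round.} For each $k$, choose a rational optimal solution $(x_{k,\Vc})$ of \eqref{eq:LP}. Choose $\Lsf$ so that all $x_{k,\Vc}\Lsf$ are integers, and take generic $x_{k,\Vc}\Lsf\times\Lsf$ matrices $\mathbf A_{k,\Vc}$. As in secure multicast~\cite{groupcast}, user $k$ sends $X_{k,\Vc}=\mathbf A_{k,\Vc}W_k+Z_{\Vc,k}$ for each $\Vc\in\Hc_k$, where the $Z_{\Vc,k}$ are independent uniform pieces of $Z_\Vc$. Its rate is $\tau_k$.

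For each $\Usf$-subset $\Uc\subseteq\Uc_1$ and each $k$, the stack of the $\mathbf A_{k,\Vc}$ with $\Vc\in\Hc_k(\Uc)$ has rank $\Lsf$. So there are matrices $\mathbf B_{k,\Vc}$, depending on $\Uc$, with
\[
\Sigma_{\Uc_1}=\sum_{k\in\Uc_1}\sum_{\Vc\in\Hc_k(\Uc)}\mathbf B_{k,\Vc}(X_{k,\Vc}-Z_{\Vc,k}).
\]
Assign each term $\mathbf B_{k,\Vc}Z_{\Vc,k}$ to a member of $\Vc\cap\Uc$. In the second round, for every such $\Uc$, each member sends the sum of its terms plus its part of a fresh zero-sum mask on $\Uc$. The server decodes from any $\Usf$-subset of $\Uc_2$. For each $\Uc$, all but one of these messages are uniform and independent of $W$, $X$, and the messages for the other sets. The last one is determined by them, $X$, and $\Sigma_{\Uc_1}$.

{\it Optimal second round.} Take $(\Lsf/\Usf)\times\Lsf$ matrices $\mathbf E_j$, any $\Usf$ of which form an invertible stack. For each set $\Ac$ of at least $\Usf$ users and each $j\in\Ac$, form a fresh zero-sum mask $(M_i^{\Ac,j}:i\in\Ac)$. In the first round, user $i$ sends $\mathbf E_jW_i+M_i^{\Ac,j}$ for all $\Ac\ni i$ and all $j\in\Ac\setminus\{i\}$. These messages are jointly uniform and independent of $W$. In the second round, user $j$ sends $\mathbf E_jW_j+M_j^{\Uc_1,j}$. Given the first round, this message is equivalent to $\mathbf E_j\Sigma_{\Uc_1}$. So the scheme is decodable and secure, with $\Rsf_2=1/\Usf$.

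\subsection{A scheme from nested codes}
The next lemma expresses the interference alignment of~\cite{wan1,wan2} in terms of codes. A \emph{word} is an element of $(\FF^d)^\Ksf$, with one block per user. For a space of words $\Yc$, let $\Yc_\Ic$ be the subspace of words supported on $\Ic$.

\begin{lem}
\label{lem:scheme}
Suppose every user holds $f$ keys. Let $\Cc\subseteq\Yc$ be spaces of words with $\dim\Cc=\Lsf>0$. Assume that $\Cc_\Ic=0$ whenever $|\Ic|=\Dsf$, that $\dim\Yc_\Vc\le e$ for every key $\Vc$, and that $\Cc\subseteq\sum_{\Vc\in\Hc_k}\Yc_\Vc$ for every $k$. Then $(fe/\Lsf,\,d/\Lsf)$ is achievable.
\end{lem}
\begin{proof}
Work over a finite field over which these spaces are defined, and identify the input space with $\Cc$. User $k$ writes $W_k=\sum_{\Vc\in\Hc_k}c_{k,\Vc}$ with $c_{k,\Vc}\in\Yc_\Vc$. It sends each $c_{k,\Vc}+Z_{\Vc,k}$, where the pieces $Z_{\Vc,k}$ of $Z_\Vc$ are independent and uniform on $\Yc_\Vc$. In the second round, user $j$ sends block $j$ of $\sum_{k\in\Uc_1}\sum_{\Vc\in\Hc_k}Z_{\Vc,k}$. Only keys containing $j$ contribute to this block. Given the first round, the message is equivalent to block $j$ of $\Sigma_{\Uc_1}\in\Cc$, and any $\Usf$ blocks determine a word of $\Cc$.
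\end{proof}

\subsection{Achievability for Theorem~\ref{thm:hall}}
Assume \eqref{eq:hall}. It plays a role similar to the support condition for generator matrices of MDS codes in~\cite{dau}. Put $d=f-1$ and $e=\Usf$. By \eqref{eq:hall} any two users share a key, so $f(\Dsf-1)\ge\Ksf-1$, and hence $e\le(\Dsf-1)d$.

Consider the Grassmannian of $fe$-dimensional spaces of words $\Yc$. Since $fe=\Usf d+e$, we have $\dim\Yc_\Ic\ge e$ for every $\Dsf$-set $\Ic$, with equality for generic $\Yc$. Call $\Yc$ \emph{good for $k$} if $\dim\Yc_\Vc=e$ for all $\Vc\in\Hc_k$ and $\Yc$ is the direct sum of these $f$ spaces. This is an open condition. We show that it can be met.

Form a matrix with $e$ rows for each $\Vc\in\Hc_k$. These rows have generic entries in the blocks of $\Vc$ and zeros elsewhere, so the $e$ rows of any one key are independent. Fix $\Vc\in\Hc_k$, and delete its rows and the columns in its blocks. A square matrix of order $\Usf d$ remains. Take a set of its columns, and let $\Ac$ be the set of users to which they belong. There are at most $d|\Ac|$ of these columns, and they have nonzero entries in $e|\Hc_k(\Ac)|\ge d|\Ac|$ rows. By Hall's theorem the nonzero entries contain a perfect matching, so the square matrix is invertible. This holds for each $\Vc\in\Hc_k$. Hence a combination of all the rows is supported on $\Vc$ only if it uses just the rows of $\Vc$. The row space therefore has dimension $fe$ and is good for $k$.

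The Grassmannian is irreducible. So some $\Yc$ is good for every $k$ and has $\dim\Yc_\Ic=e$ for every $\Dsf$-set $\Ic$. A generic subspace $\Cc\subseteq\Yc$ of codimension $e$ meets all these $\Yc_\Ic$ trivially. Lemma~\ref{lem:scheme}, with $\Lsf=\Usf(f-1)$, gives the rates $\big(\frac f{f-1},\frac1\Usf\big)$.

\subsection{Achievability for Theorem~\ref{thm:main}}
\label{sub:mainach}
Take a $\delta$-realization of the triple system of Lemma~\ref{lem:equations}. A $\delta$-realization can be extended by a new index in either of two ways.
\begin{itemize}
\item If the new index lies in no listed triple, give it a generic matrix.
\item Suppose it lies in one listed triple, with a pair $\{i,j\}$ that was in none before. Give it generic rows from the row space of $\mathbf G_i$ and $\mathbf G_j$. For any other old pair $\{u,v\}$, at least one of $\{u,v,i\}$ and $\{u,v,j\}$ is an unlisted triple. So the new matrix forms an invertible stack with $\mathbf G_u$ and $\mathbf G_v$.
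\end{itemize}
By the construction in Section~\ref{sub:patterns} and (P1), these two steps yield a $\delta$-realization $(\mathbf G_j)_{j\in[\Ksf]}$ of the system whose listed triples are all the keys of size three.

Let $\Yc=\{c\in(\FF^d)^\Ksf:\sum_jc_j\mathbf G_j=0\}$, which has dimension $(\Ksf-3)d$. Every $4$-set $\Ic$ contains an unlisted triple, so $\dim\Yc_\Ic=d$. For a key $\Vc$ of size three, $d-\delta d\le\dim\Yc_\Vc\le d$. By flatness, removing a member from a key leaves a pair or an unlisted triple. So a nonzero word of $\Yc_\Vc$ is nonzero at every member of the key $\Vc$. By (P2), the sum $\Yc^{(k)}=\sum_{\Vc\in\Hc_k}\Yc_\Vc$ is therefore direct. It has $\Ksf-3$ terms, so its codimension in $\Yc$ is at most $\Ksf\delta d$.

Choose $\Cc'\subseteq\Yc$ of codimension $d$ that meets $\Yc_\Ic$ trivially for every $4$-set $\Ic$, and put $\Cc=\Cc'\cap\bigcap_k\Yc^{(k)}$. Then $\dim\Cc\ge(\Usf-\Ksf^2\delta)d$. For small $\delta$, Lemma~\ref{lem:scheme} with $e=d$ shows that
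\[
\Big(\frac{\Ksf-3}{\Usf-\Ksf^2\delta},\ \frac1{\Usf-\Ksf^2\delta}\Big)
\]
is achievable. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}
\label{sec:conclusion}
We studied two-round secure aggregation without collusion for arbitrary patterns of uncoded groupwise keys. The optimal rate of each round has a simple formula. Whether the two optima can be approached together is decided by a Hall-type condition when all keys have $\Ksf-\Usf$ members and all users hold equally many keys. In general it is undecidable, even with four dropouts, and it can depend on the characteristic of the field. We do not know whether the question is decidable with at most three dropouts, or whether the capacity region can always be approximated to a prescribed accuracy.

\appendices
\section{Approximation in Rank}
\label{app:rank}
The relation $\approx$ is preserved by sums and products of matrices, and by sums and intersections of subspaces. Matrices that are $\approx$ have kernels, row spaces, and column spaces that are $\approx$. A square matrix $A$ is \emph{nearly invertible} if $A\approx A_0$ for some invertible $A_0$. We then write $A^{-1}$ for $A_0^{-1}$. This is well defined up to $\approx$, because $A_0^{-1}-A_1^{-1}=A_0^{-1}(A_1-A_0)A_1^{-1}$. Each argument in this paper applies these rules a number of times that does not depend on $d$ or $\delta$. For $\delta=0$, the relation $\approx$ is equality.

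\begin{lem}
\label{lem:perturb}
Consider a fixed number of matrices over $\FF$, and a fixed list of stacks, each formed from distinct matrices. Suppose that each stack has rank within $O(\delta d)$ of full rank. Then each matrix $A$ can be replaced by some $A'\approx A$ so that all these stacks have full rank.
\end{lem}
\begin{proof}
For each stack, choose a correction of its matrices, of rank $O(\delta d)$, that gives it full rank. Add a linear combination of all these corrections with generic scalar coefficients. Each stack has full rank for one choice of the coefficients, and hence for a generic choice.
\end{proof}

\section{Proof of Lemma~\ref{lem:equations}}
\label{app:equations}
We transform $\Fc$ in four steps, none of which depends on $p$. For each step we show how a solution is carried forward and how it is recovered.

\subsection{Products and sums}
Introduce variables $t,s,r$, and replace each variable $y_i$ of $\Fc$ by $z_i-t$. Each polynomial $F\in\Fc$ becomes $\sum_aw_a-\sum_bw'_b$ for two lists of words in $t$ and the $z_i$. Repetitions and the empty word are allowed.

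Treat each list $(w_a)$ as follows. Compute $\pi_a=sw_a$ one letter at a time, with a new variable and a product equation for each partial product. If $w_a$ is empty, $\pi_a$ is the variable $s$. Put $c_0=r$, and for $a\ge1$ introduce new variables $c_a,\alpha_a,\beta_a$ with
\[
c_a\alpha_a=c_{a-1},\qquad c_a\beta_a=\pi_a,\qquad\alpha_a+\beta_a=1 .
\]
If $c$ and $c'$ are the last $c$-variables of the two lists of $F$, add a new variable $c''$ with $cs=c''$ and $c's=c''$. Every equation now has the form $xy=z$ or $x+y=1$ with distinct variables, and no variable occurs in two sum equations.

{\it Backward.} Suppose all equations hold up to $\approx$ and $s$ is nearly invertible. Then $c_a\approx c_{a-1}+\pi_a$, so $sF\approx c-c'\approx0$. Hence $F\approx0$.

{\it Forward.} Given a $\delta$-solution of $\Fc$, choose generic scalars $t,s,r$, in this order. Put $z_i=y_i+t$, give the partial products their true values, and put
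\[
c_a=c_{a-1}+\pi_a,\qquad\alpha_a=c_a^{-1}c_{a-1},\qquad\beta_a=c_a^{-1}\pi_a,\qquad c''=cs .
\]
The sum equations hold exactly, and the product equations hold up to $\approx$. Moreover,
\begin{align}
\text{$v$ and $1-v$ are invertible if $v$ is a variable or the left side of a product equation.} \label{eq:nondeg}
\end{align}
Indeed, the choice of $t$ ensures this for $t$ and the $z_i$. The choice of $s$ ensures it for $s$ and the partial products. The choice of $r$ ensures it for all $c_a$ and for $cs$ and $c's$. Finally, $\alpha_a$ and $\beta_a=1-\alpha_a$ are products of invertible matrices.

\subsection{Ratios}
For matrices whose differences are nearly invertible, put $\rho(o,e,u)=(u-o)(e-o)^{-1}$. Then
\begin{align}
\rho(e,o,u)\approx1-\rho(o,e,u),\qquad\rho(o,u,v)\,\rho(o,e,u)\approx\rho(o,e,v). \label{eq:ratios}
\end{align}
We construct a system in new unknowns, called \emph{symbols}. All its equations have the form
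\begin{align}
\rho(o,e,u)=\rho(o,e',u')\quad\text{with five distinct symbols.} \label{eq:ratioeq}
\end{align}
Give each variable $x$ three symbols $o_x,e_x,u_x$. To \emph{tie} three other symbols $(o,e,u)$ to $x$, add a new symbol $w$ and the equations
\[
\rho(o,e,u)=\rho(o,e_x,w),\qquad\rho(e_x,o,w)=\rho(e_x,o_x,u_x).
\]
For each equation $xy=z$, add four symbols $o,e,u,v$, and tie $(o,u,v)$ to $x$, $(o,e,u)$ to $y$, and $(o,e,v)$ to $z$. For each equation $x+y=1$, tie $(e_x,o_x,u_x)$ to $y$.

{\it Backward.} Suppose distinct symbols have nearly invertible differences and all equations hold up to $\approx$. Put $x=\rho(o_x,e_x,u_x)$, which is nearly invertible. By \eqref{eq:ratios}, a triple tied to $x$ has ratio $\approx x$. By \eqref{eq:ratios} again, the product and sum equations hold up to $\approx$.

{\it Forward.} Let all $o_x$ and $e_x$, and the symbols $o,e$ of all product equations, be independent generic scalars. Call these the parameters. With $m(\lambda,\mu;\alpha)=(1-\alpha)\lambda+\alpha\mu$, put $u_x=m(o_x,e_x;x)$. For a product equation, put $u=m(o,e;y)$ and $v=m(o,e;xy)$. When a triple with first symbol $\lambda$ is tied to $x$, put $w=m(\lambda,e_x;x)$. All equations then hold up to $\approx$.

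Each symbol involves one or two parameters, with invertible coefficients by \eqref{eq:nondeg}. If two symbols involve different sets of parameters, then some parameter occurs in just one of them, so their difference is invertible for generic parameters. The only symbols that involve the same set are the $u$ and $v$ of one product equation, and $v-u=(x-1)y(e-o)$ is invertible. So all differences are invertible.

\subsection{Quadrangles}
We express \eqref{eq:ratioeq} by von Staudt's complete quadrangle. Form a graph with one vertex for each symbol and one vertex $\infty$. Call these vertices \emph{marks}, and join every two of them. For each equation \eqref{eq:ratioeq}, add four mutually adjacent vertices $Q_1,\ldots,Q_4$. Assign marks to their pairs by
\[
12\mapsto\infty,\quad34\mapsto o,\quad13\mapsto u,\quad23\mapsto e,\quad14\mapsto u',\quad24\mapsto e',
\]
and join $Q_i$ and $Q_j$ to the mark of $ij$. A triangle of this graph is called \emph{collinear} if it consists of three marks, or of $Q_i$, $Q_j$, and the mark of $ij$. Every other triangle consists of one $Q_i$ and two marks, or of three $Q_i$ from one equation.

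A \emph{$\delta$-configuration} assigns a $3d\times d$ matrix to each vertex so that any two vertices together have rank $2d$, collinear triangles have rank at most $2d+\delta d$, and the other triangles have rank $3d$. We write such a matrix as the list of its three $d\times d$ blocks.

{\it Forward.} Represent a symbol $v$ by $(1,v,0)$ and $\infty$ by $(0,1,0)$. Consider one equation \eqref{eq:ratioeq}. The change of coordinates $(a,b,c)\mapsto(a,b-oa,c)$ subtracts $o$ from every symbol, so we may describe its four vertices assuming $o=0$. Put $g=e'^{-1}e$ and
\[
Q_1=(0,u,1),\quad Q_2=(0,e,1),\quad Q_3=(-1,0,1),\quad Q_4=(-g,0,1).
\]
We have $e=e'g$ and $u\approx u'g$. So each $Q_i-Q_j$ is $\approx$ a right multiple of the mark of $ij$, and the collinear triangles have rank at most $2d+O(\delta d)$. Any two marks span the first two blocks, so with one $Q_i$ they have rank $3d$. Any three $Q_i$ have rank $3d$, because $u$, $e$, $u-e$, $g$, and $g-1=e'^{-1}(e-e')$ are invertible.

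Return to the original coordinates and add $(\lambda,0,0)$ to all four $Q_i$, with an independent generic scalar $\lambda$ for each equation. This changes the rank of no triangle, and it makes any two $Q$-vertices from different equations have rank $2d$. We obtain an $O(\delta)$-configuration.

{\it Backward.} Given a $\delta$-configuration, choose coordinates so that $\infty$ is $(0,1,0)$ and one other mark is $(1,0,0)$. Every remaining mark forms a collinear triangle with these two, so its third block is $\approx0$. It has rank $2d$ together with $\infty$, so its first block is nearly invertible. After a change of rank $O(\delta d)$ and right multiplication by an invertible matrix, it has the form $(1,v,0)$. This defines the values of the symbols, and their differences are nearly invertible.

Each $Q_i$ has rank $3d$ together with two marks, so we may likewise normalize it to $(a_i,b_i,1)$. The collinear triangles give $a_1\approx a_2$, and they give $b_i-b_j\approx v(a_i-a_j)$ when the mark of $ij$ is a symbol $v$. As before, assume $o=0$. Translating all four $Q_i$, we may also assume $a_1=0$ and $b_3=0$. Then $a_2\approx0$, $b_4\approx0$, and
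\[
b_1\approx-ua_3\approx-u'a_4,\qquad b_2\approx-ea_3\approx-e'a_4 .
\]
The matrix $Q_3-Q_1\approx(1,u,0)\,a_3$ has rank at least $d-O(\delta d)$, so $a_3$ is nearly invertible. The same holds for $a_4$. Therefore $ue^{-1}\approx b_1b_2^{-1}\approx u'e'^{-1}$, which is \eqref{eq:ratioeq} up to $\approx$.

\subsection{The triple system}
The last step uses Desargues' theorem to obtain triples that overlap in at most one index. Take two indices $a_P,b_P$ for each vertex $P$ of the graph, and one index $n_{PP'}$ for each edge. List
\begin{itemize}
\item $\{a_P,a_{P'},n_{PP'}\}$ and $\{b_P,b_{P'},n_{PP'}\}$ for each edge, and
\item $\{n_{PP'},n_{P'P''},n_{P''P}\}$ for each collinear triangle.
\end{itemize}
Any two listed triples share at most one index. Below, the name of an index also denotes the row space of its matrix.

Suppose we have $d$-dimensional subspaces $a_P,b_P\subseteq\FF^{3d}$, any three of which are independent. Put $\Lambda_P=a_P\oplus b_P$, and let $P$ also denote a $3d\times d$ matrix with left kernel $\Lambda_P$. For an edge, define
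\[
n^*_{PP'}=(a_P+a_{P'})\cap(b_P+b_{P'}),
\]
which has dimension $d$. Write $t\in\Lambda_P$ as $\alpha_P(t)+\beta_P(t)$, with components in $a_P$ and $b_P$. The space $\Lambda_P\cap\Lambda_{P'}$ has dimension $d$, and each of the four component maps is injective on it. So the map
\[
t\mapsto\alpha_P(t)-\alpha_{P'}(t)=\beta_{P'}(t)-\beta_P(t)
\]
is an isomorphism from $\Lambda_P\cap\Lambda_{P'}$ onto $n^*_{PP'}$, and
\begin{align}
n^*_{PP'}+a_{P'}=a_P+a_{P'},\qquad n^*_{PP'}+b_{P'}=b_P+b_{P'}. \label{eq:span}
\end{align}

Consider a triangle $P_1P_2P_3$ and vectors $t_{12},t_{23},t_{31}$ with $t_{ij}\in\Lambda_{P_i}\cap\Lambda_{P_j}$. Suppose their images in the three spaces $n^*$ have sum zero. The three spaces $a_{P_i}$ are independent, so $\alpha_{P_1}(t_{12})=\alpha_{P_1}(t_{31})$. Likewise $\beta_{P_1}(t_{12})=\beta_{P_1}(t_{31})$. Thus $t_{12}=t_{31}$, and by symmetry all three vectors are equal. Conversely, three equal vectors have images with sum zero. So the space of such relations is isomorphic to $\Lambda_{P_1}\cap\Lambda_{P_2}\cap\Lambda_{P_3}$, and
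\begin{align}
\dim\big(n^*_{P_1P_2}+n^*_{P_2P_3}+n^*_{P_3P_1}\big)=\rank[P_1,P_2,P_3]. \label{eq:desargues}
\end{align}

{\it Backward.} In a $\delta$-realization, any three of the spaces $a_P,b_P$ are independent. So any two of the matrices $P$ together have rank $2d$. The two listed triples of an edge give $n_{PP'}\approx n^*_{PP'}$. By \eqref{eq:desargues}, collinear triangles have rank at most $2d+O(\delta d)$, and the others have rank at least $3d-O(\delta d)$. Lemma~\ref{lem:perturb}, applied to the transposes, gives an $O(\delta)$-configuration.

{\it Forward.} Given a $\delta$-configuration, let $\Lambda_P$ be the left kernel of $P$. Any two of these spaces span $\FF^{3d}$. Choose generic $d$-dimensional subspaces $a_P,b_P\subseteq\Lambda_P$. Any three of them are independent. To see this for a given triple, it suffices to find one choice that works. Pick a member whose vertex $P''$ is not shared by the other two. Those two can be chosen to span $\Lambda_P$, where $P$ is one of their vertices, using $\Lambda_P\cap\Lambda_{P'}$ if their vertices $P,P'$ differ. The first member can then be chosen complementary to $\Lambda_P$.

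Put $n_{PP'}=n^*_{PP'}$. The listed triples of the edges have rank $2d$. By \eqref{eq:desargues}, the three edges of each triangle have the required rank. It remains to check that every other triple is independent for a generic choice.

Fix all choices except $(a_P,b_P)$, and let $PP'$ be an edge. By \eqref{eq:span}, $a_P=(n_{PP'}+a_{P'})\cap\Lambda_P$, and similarly for $b_P$. So the rational map $(a_P,b_P)\mapsto n_{PP'}$ is injective on a dense open set. Its source and its target, the Grassmannian of $d$-dimensional subspaces of $\FF^{3d}$, are both irreducible of dimension $2d^2$. Its image is therefore dense.

Say that $a_P$ and $b_P$ \emph{involve} $P$, and that $n_{PP'}$ involves $P$ and $P'$. Suppose a set of at most three indices contains $n_{PP'}$, and no other member involves $P$. By the previous paragraph, the set is generically independent if its other members are. This shows first that all pairs are generically independent. It then settles every triple in which some $n$-index has an endpoint that no other member involves.

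In a remaining triple that contains an $n$-index, there are two possibilities. The triple may consist of the three edges of a triangle, a case already handled. Otherwise it consists of $n_{PP'}$, one of $a_P,b_P$, and one of $a_{P'},b_{P'}$. Such a triple is listed unless it has the form $\{n_{PP'},b_P,a_{P'}\}$, up to exchanging $P$ and $P'$. By \eqref{eq:span}, it then spans $a_P+b_P+a_{P'}=\FF^{3d}$. We have obtained a $\delta$-realization, and Lemma~\ref{lem:equations} is proved.

\section{Proof of Lemma~\ref{lem:design}}
\label{app:design}
Let the given indices be $[n]$. Put $M=4n+8$, $m=nM$, and $\Ksf=4m+3$, and label the users by $\mathbb Z_\Ksf$. Identify index $i$ with user $iM$, and call these users \emph{special}. Distances are cyclic.

{\it The base pattern.} Start with the keys
\[
\{a,\,a+1,\,a+t,\,a+t+1\},\qquad a\in\mathbb Z_\Ksf,\quad t\in\{2,4,\ldots,2m\}.
\]
Such a key has odd diameter $t+1$, attained only by its two \emph{ends} $a$ and $a+t+1$. The base keys containing $k$ are
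\begin{align}
\{k,\ k-(-1)^r\sigma,\ k+(r-1)\sigma,\ k+r\sigma\},\qquad\sigma=\pm1,\quad r\in[2:2m+1]. \label{eq:star}
\end{align}
There are $4m=\Ksf-3$ of them. We call $k+r\sigma$ the \emph{far end} of this key as seen from $k$. Each user other than $k$ and $k\pm1$ is the far end of exactly one key in \eqref{eq:star}.

{\it Inserting the triples.} For each listed triple $\Tc$ and each $k=iM\in\Tc$, do the following. Choose a member $l$ of $\Tc$ farthest from $k$, let $\sigma$ be the sign of $l-k$, and put $b=l-2i\sigma$. The distance from $k$ to $b$ is even, so $\{k-\sigma,k,b-\sigma,b\}$ is a base key. Delete $k$ from it. What remains is an auxiliary triple. After all these deletions, add the listed triples as keys.

The users $b$ and $b-\sigma$ lie at distances $2i$ and $2i+1$ from $l$. They are neither special nor adjacent to a special user. Each of them determines $l$ and $i$, and hence $\Tc$. So these pairs are disjoint for different $(\Tc,k)$, and no base key is changed twice. This proves (P1). A special user loses one key and gains one key for each listed triple that contains it, and the other users lose none. So every user holds $\Ksf-3$ keys.

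{\it Flatness.} By (P1), two keys of size three share at most one user. It remains to show that no key of size four contains a key of size three. Any three members of a base key include two adjacent users, so no base key contains a listed triple. A base key containing $\{k-\sigma,b-\sigma,b\}$ must also contain a neighbor of $k-\sigma$. The neighbor $k$ gives the key that was changed. The neighbor $k-2\sigma$ gives a set of even diameter, which is not a base key.

{\it Property (P2).} A deleted user is never an end of its key. So if $k$ is not special, order its keys by increasing $r$ in \eqref{eq:star}. The far end of each key is then a new user.

Now let $k$ be special. A changed base key contained only one special user, so the base keys that still contain $k$ are unchanged. Start with the same order. For each listed triple $\Tc\ni k$, with $l,\sigma,b$ as above, the key with far end $b$ is missing. Take out the keys with far ends $b+\sigma,\ldots,l$, and form a block that consists of $\Tc$ followed by these keys in reverse order. Insert the block after the unmoved keys with $r\le|l-k|$ and before those with larger $r$. The intervals from $b$ to $l$ are disjoint for different $\Tc$.

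The keys of a block have the new users $l,l-\sigma,\ldots,b$, in this order. Indeed, a user $z\ne k,k\pm1$ on side $\sigma$ lies only in the keys of \eqref{eq:star} with far ends $z$ and $z+\sigma$ and, if $z$ is special, in at most one listed triple through $k$. An unmoved key still has its far end as a new user. In particular, the third member of $\Tc$ is no farther from $k$ than $l$ is, so the key having it as far end precedes $\Tc$.

{\it Property (P3).} In the orders above, every user other than $k$ and $k\pm1$ occurs as a new user. The users $k\pm1$ share unchanged keys of diameter three with $k$. So any two users share a key. Finally, the users $k$ and $k+2m+1$ lie in exactly one base key, which has diameter $2m+1$. All changed and added keys have diameter at most $m$, so these two users share exactly one key.

\end{document}
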